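\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{A Chow--Rashevskii theorem for tracking\\ by underactuated wave maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mechanical control systems spread over a closed Riemannian manifold of any positive dimension. These are wave maps forced along a few vector fields of the target, with controls that depend freely on time and position. We prove that every continuous motion can be tracked uniformly, from any smooth initial data compatible with it, if the control vector fields and their iterated covariant derivatives along one another span every tangent space. Nothing is assumed about bad symmetric products. For analytic systems without external force this rank condition is also necessary. The proof reads the equation, along a null direction, as a driftless system on a space of curves. The same point of view shows that smooth \emph{uncontrolled} wave maps from a characteristic rectangle of $\R^{1+1}$ to a sphere of dimension at least two are uniformly dense among all continuous maps.
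\end{abstract}

\section{Introduction}

A mechanical system with fewer actuators than degrees of freedom cannot perform most motions exactly. The tracking problem asks whether it can perform all of them up to an arbitrarily small error in the configuration. For analytic driftless systems the answer is the rank condition of Chow and Rashevskii \cite{AS,LS}: the control vector fields and their Lie brackets have to span every tangent space.

No such answer is available for mechanical systems. An oscillating force along a vector field $Z$ produces on average a force along $-\langle Z:Z\rangle$, where $\langle\cdot:\cdot\rangle$ is the symmetric product, and the sign cannot be chosen. Bullo and Lewis \cite[Theorem 12.26]{BL} assume that these ``bad'' products can be cancelled by the controls. Motivated by the submarine of \cite{CS}, Barbero-Li\~n\'an and Sigalotti \cite{BS1} keep track of the signs through a sequence of convex cones. In \cite{BS2} they also use Lie brackets, at the price of leaving the initial velocity free. All these conditions are only sufficient.

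Here we solve the tracking problem for the spatially extended version of the same systems. A copy of the system sits at each point of a closed manifold $M$ of dimension $d\geq1$, and neighbouring copies are coupled elastically, as in a string or a membrane. The motion is then a forced wave map. One could expect this problem to be harder, since the state space is infinite-dimensional and free solutions may blow up. We show that the sign obstruction disappears altogether. Let $\A$ be the algebra generated by the control vector fields under the product $(V,W)\mapsto\nabla_VW$. If $\A$ spans every tangent space, then the system is trackable. For analytic systems without external force the converse holds too, so that the only obstruction is a proper totally geodesic submanifold to which all the control vector fields are tangent (Theorem~\ref{main}).

This does not characterize trackability for a single vehicle. It does have a finite-dimensional consequence: under the rank condition, a ring of sufficiently many vehicles joined by springs follows any given curve with any given accuracy, even when one vehicle alone cannot.

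The control theory of wave maps was developed by Krieger and Xiang \cite{KX} and by Coron, Krieger and Xiang \cite{CKX}. They obtain exact controllability for $M=S^1$ with a force that is localized in space and may point in every direction of the target. Our setting is complementary: the force acts on all of $M$ but in few directions, $d$ is arbitrary, and the entire motion is prescribed, approximately. Wave systems with fewer controls than components have been studied in linear and local regimes, for instance in \cite{AL,Z}, and Lie brackets were applied to a bilinear wave equation in \cite{BPP}. We know of no earlier tracking criterion for underactuated wave maps.

The proof rests on one observation. In null coordinates the wave map equation on $\R^{1+1}$ is \emph{linear} in each of the two first derivatives. If one null coordinate is taken as time, it becomes a driftless control system on a space of curves, and driftless systems have no bad brackets. The symmetry between the two null coordinates then brings the algebra $\A$ into the Lie algebra of this system. In higher dimensions the same system governs thin null layers.

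The observation also has a consequence for the free equation. Uniform limits of solutions of the linear wave equation are again solutions. In contrast, on a characteristic rectangle of $\R^{1+1}$, every continuous map to $S^n$, $n\geq2$, is a uniform limit of smooth wave maps (Theorem~\ref{sphere}). Ill-posedness at critical regularity \cite{Tao} and random wave maps that are merely continuous \cite{BJ} have been studied, but this density appears to be new.

Section~\ref{S2} fixes the notation. Section~\ref{S3} states the criterion and proves its necessity. The driftless system is studied in Section~\ref{S4} and used in Section~\ref{S5} to prove sufficiency; examples follow there. Section~\ref{S6} treats the free equation.

\section{Notation and preliminaries}\label{S2}

All data are smooth unless we say otherwise. We denote by $(M,h)$ a compact Riemannian manifold without boundary, of dimension $d\geq1$, and by $Q$ an $n$-dimensional manifold with a torsion-free affine connection $\nabla$. In a chart, $\nabla_VW=DW\,V+\Gamma(V,W)$ with $\Gamma$ symmetric. The symmetric product is $\langle V:W\rangle=\nabla_VW+\nabla_WV$.

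\subsection{Distributed affine connection control systems}

The wave map operator assigns to $\phi\colon[0,T]\times M\to Q$ the vector field along $\phi$ given in charts by
\[
\Box\phi=\phi_{tt}-\Delta_h\phi+\Gamma(\phi)(\phi_t,\phi_t)-\sum_{i,j}h^{ij}\,\Gamma(\phi)(\phi_{x_i},\phi_{x_j}).
\]
Torsion would not contribute to it. If $\phi$ does not depend on $x$, then $\Box\phi=\nabla_{\dot\phi}\dot\phi$.

\begin{defn}
A \textbf{distributed system} $\Sigma=(M,Q,\nabla,Y,\mathscr Y)$ is the equation
\begin{equation}\label{system}
\Box\phi=Y(t,x,\phi,d\phi)+\sum_{a=1}^ku_a(t,x)Y_a(\phi).
\end{equation}
Here $\mathscr Y=\{Y_1,\dots,Y_k\}$ is a set of vector fields on $Q$, the external force $Y(t,x,\phi,d\phi)\in T_\phi Q$ is affine in $d\phi=(\phi_t,d_x\phi)$, and the control $u$ takes values in $\R^k$.
\end{defn}

We abbreviate $\sum_au_aY_a(q)$ to $\bY(q)u$. From the theory of semilinear wave equations and symmetric hyperbolic systems we use only local existence, the $H^m$ energy estimates with the resulting continuation of smooth solutions, and finite speed of propagation \cite[Chapter 16]{Taylor}.

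\subsection{Flows and brackets in Banach spaces}

For vector fields on an open subset of a Banach space, put $[\mathcal U,\W]=D\W\,\mathcal U-D\mathcal U\,\W$. If $\Phi_s$ is the flow of a time-dependent field $\X_s$, the pull-back $\Phi_s^*\W=(D\Phi_s)^{-1}(\W\circ\Phi_s)$ satisfies
\begin{equation}\label{chron}
\Phi_s^*\W=\W+\int_0^s\Phi_{s'}^*[\X_{s'},\W]\,ds'.
\end{equation}
Iterating this identity gives the expansions of chronological calculus \cite{AS}. We also need the following classical fact.

\begin{lemma}\label{trotter}
Let $\mathscr F$ be a vector space of smooth vector fields, and let $c\colon[0,1]\to E$ be an integral curve, in a Banach space $E$, of an element $\W$ of the Lie algebra generated by $\mathscr F$. For every $\eps>0$, from every point close enough to $c(0)$ there starts a finite concatenation of integral curves of elements of $\mathscr F$ that stays within $\eps$ of $c([0,1])$ and ends within $\eps$ of $c(1)$.
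\end{lemma}

\begin{proof}
Write $\W$ as a sum of iterated brackets. To a bracket of length $p$ associate the corresponding iterated commutator of flows, with times $\theta^{1/p}$, and let $\Psi_\theta$ be the composition of these commutators. On a neighbourhood of the compact set $c([0,1])$ the finitely many derivatives involved are bounded. There Taylor's formula gives $\Psi_\theta=\mathrm{Id}+\theta\W+o(\theta)$ uniformly, and all intermediate displacements tend to zero with $\theta$. Since $\W$ is Lipschitz near the curve, the Euler scheme $(\Psi_{1/N})^j(c(0))$ converges to $c(j/N)$, uniformly in $j\leq N$. For fixed $N$ the concatenation depends continuously on its initial point.
\end{proof}

\section{Tracking problem}\label{S3}

Fix a distance $\mathrm d$ that induces the topology of $Q$. As in \cite{BS1}, both the initial position and the initial velocity are prescribed.

\begin{defn}
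The system $\Sigma$ is \textbf{trackable} if the following holds. Let $T,\eps>0$, let $(\phi_0,\phi_1)\colon M\to TQ$ be smooth, and let $\gamma\colon[0,T]\times M\to Q$ be continuous with $\gamma(0,\cdot)=\phi_0$. Then there are a smooth control $u$ and a smooth solution $\phi$ of \eqref{system} on $[0,T]\times M$ such that $(\phi,\phi_t)|_{t=0}=(\phi_0,\phi_1)$ and $\mathrm d(\phi,\gamma)<\eps$ everywhere.
\end{defn}

For comparison we recall the finite-dimensional result, in which $M$ is replaced by a point.

\begin{thm}[{\cite[Theorem 4.4]{BS1}}]
Let $\mathscr K_0$ be the closure of $\mathrm{span}_{C^\infty(Q)}\mathscr Y$ for locally uniform convergence, and let $\mathscr K_l$ be the closure of
\[
\mathscr K_{l-1}-\mathrm{co}\{\langle Z:Z\rangle\mid Z\in\mathscr K_{l-1}\cap(-\mathscr K_{l-1})\}.
\]
If for every $q\in Q$ some $\mathscr K_l(q)$ equals $T_qQ$, then the finite-dimensional system is trackable.
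\end{thm}

For distributed systems the cones give way to a vector space. Let $\A$ be the smallest real vector space of vector fields that contains $\mathscr Y$ and satisfies
\[
V,W\in\A\quad\Longrightarrow\quad\nabla_VW\in\A .
\]
It is closed under Lie brackets and under symmetric products. The \emph{rank condition} is
\begin{equation}\label{rank}
\A(q):=\{V(q)\mid V\in\A\}=T_qQ\qquad\text{for every }q\in Q .
\end{equation}

\begin{thm}\label{main}
Let $\Sigma$ be a distributed system over a closed manifold $M$ of dimension $d\geq1$.
\begin{enumerate}
\item[(i)] If \eqref{rank} holds, then $\Sigma$ is trackable.
\item[(ii)] Suppose that $Y=0$, and that either $Q,\nabla,\mathscr Y$ are analytic or $\dim\A(q)$ is constant. Then $\Sigma$ is trackable if and only if \eqref{rank} holds.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of the necessity in (ii)]
Suppose that $\A(q)\neq T_qQ$. Since $\A$ is a Lie algebra, the theorem of Nagano \cite{Nagano}, or that of Frobenius, gives a submanifold $N\ni q$ with $T_pN=\A(p)$ for all $p\in N$. Take a chart $(w,z)$ around $q$ in which $N=\{z=0\}$.

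For $V,W\in\A$ the fields $V$, $W$ and $\nabla_VW$ are tangent to $N$. Hence the $z$-component of $\Gamma$ vanishes on pairs of vectors tangent to $N$. The $z$-component of each $Y_a$ vanishes on $N$ too. Therefore any smooth solution with values in the chart satisfies
\[
|z_{tt}-\Delta_hz|\leq C(|z|+|dz|),
\]
where $C$ depends on the solution and on the control. If $\phi_0\equiv q$ and $\phi_1=0$, the energy inequality gives $z\equiv0$. So a target that starts at $q$ and leaves $N$ inside the chart cannot be tracked.
\end{proof}

Part (i) is proved in the next two sections. We begin with a reduction.

\begin{lemma}\label{reduction}
It suffices to prove Theorem~\ref{main}(i) when $Q$ is an open subset of a Euclidean space.
\end{lemma}

\begin{proof}
Embed $Q$ in a Euclidean space, with flat connection $D$, and let $\pi\colon\widetilde Q\to Q$ be a tubular neighbourhood. Choose a smooth right inverse $\mathsf R$ of $d\pi$. Let $b(V,W)=\nabla_V(d\pi\,W)-d\pi(D_VW)$ be the second fundamental form of $\pi$, which is a symmetric tensor. For the torsion-free connection $\widetilde\nabla=D+\mathsf Rb$, the second fundamental form of $\pi$ is zero. Consequently $\Box(\pi\circ\phi)=d\pi\,\widetilde\Box\phi$, and covariant derivatives of $\pi$-related vector fields are $\pi$-related.

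Lift $Y$ and the $Y_a$ by $\mathsf R$, and add finitely many control vector fields that span $\ker d\pi$. The new system satisfies \eqref{rank} on $\widetilde Q$, and its solutions project to solutions of \eqref{system}. As $\pi$ is the identity on $Q$, its trackability implies that of $\Sigma$.
\end{proof}

Until the end of the proof of Theorem~\ref{main}, $Q$ is an open subset of $\R^n$.

\section{A driftless system on the space of curves}\label{S4}

Fix an interval $J=[v_0,v_1]$, a torus $\T$ of dimension $d-1$ (a point if $d=1$), and a smooth matrix function $B(v,y,q)$ on $J\times\T\times Q$. For $m\geq1$ let $E_m=C^m(J,C^m(\T,\R^n))$, with a norm $\|\cdot\|_m$ that dominates the supremum norm. We view $c\in E_m$ as a family of curves $v\mapsto c(v,y)$.

A \emph{profile} is a smooth map $a\colon J\times\T\to\R^k$. If $c$ takes values in $Q$, let $\V_a(c)$ be the solution $\xi$ of
\begin{equation}\label{Va}
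\xi_v+\Gamma(c)(c_v,\xi)=B(v,y,c)\xi+\bY(c)a,\qquad \xi(v_0,\cdot)=0 .
\end{equation}
This is a linear differential equation in $C^m(\T,\R^n)$ whose coefficients are of class $C^{m-1}$ in $v$ and depend smoothly on $c$. Thus $\V_a$ is a smooth vector field on an open subset of $E_m$. It is linear in $a$ and acts separately for each $y$. Similar fields are used in analysis on path spaces \cite{Driver}.

When $B=0$, the driftless system $\psi_s=\V_{a(s)}(\psi)$ reads $\nabla_v\psi_s=\bY(\psi)a$. This is the controlled wave map equation in null coordinates. For any $B$, if $a$ and $\psi(0)$ are smooth, then so is $\psi$. Indeed, $\psi_v$ and $\psi_y$ solve linear equations in $s$ whose coefficients are as regular as $\psi$.

The first lemma describes the brackets of the fields $\V_a$.

\begin{lemma}\label{ode}
Let $\W$ be an iterated bracket of $\V_{a^1},\dots,\V_{a^p}$. Then $\W(c)=Pz$, where $P$ is a constant linear map and $z$ solves a finite-dimensional system
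\begin{equation}\label{zeq}
z_v=A(c,z)c_v+A_0(v,y,c,z)+\sum_{j=1}^pS_j(c,z)a^j,\qquad z(v_0,\cdot)=0,
\end{equation}
with smooth coefficients and the following properties.
\begin{itemize}
\item The system is block triangular, and each block is affine in its own unknown.
\item $A$ and $A_0$ vanish for $z=0$, and $A_0=0$ if $B=0$.
\item $P$, $A$ and the $S_j$ depend only on $\Gamma$, $\mathscr Y$ and the pattern of the bracket. The term $A_0$ does not depend on the profiles.
\end{itemize}
\end{lemma}

\begin{proof}
For $p=1$ this is \eqref{Va}. Suppose that $\W^1=P_1z^1$ and $\W^2=P_2z^2$ are of this form. The derivative $\zeta^2$ of $z^2$ in the direction $\W^1(c)$ solves the variational equation of \eqref{zeq}, which is affine in $\zeta^2$. The variation of $c_v$ that appears there is $P_1z^1_v$, and we substitute for it the right-hand side of the equation for $z^1$. Define $\zeta^1$ symmetrically. Then $(z^1,z^2,\zeta^1,\zeta^2)$ solves a system with all the stated properties, and $[\W^1,\W^2]=P_2\zeta^2-P_1\zeta^1$.
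\end{proof}

In particular $z$ exists on all of $J$, and it vanishes up to the first $v$ at which some profile is nonzero.

\subsection{Brackets at constant curves}

In this subsection $J=[0,1]$, $B=0$, there is no variable $y$, and profiles have compact support in $(0,1)$. Let $\mathfrak L$ be the Lie algebra generated by the corresponding fields $\V_a$. Identify $q\in Q$ with the constant curve. To $\W\in\mathfrak L$ we associate the vector field on $Q$
\[
e(\W)(q)=\W(q)(1).
\]
At a constant curve, \eqref{zeq} reduces to $z_v=\sum_jS_j(q,z)a^j$. Hence $e(\W)$ is unchanged if all the profiles of $\W$ are replaced by
\begin{equation}\label{rescale}
a_{r,\eta}(v)=\eta^{-1}a\big((v-r)/\eta\big),
\end{equation}
with $[r,r+\eta]\subset[0,1]$. The next result is the algebraic core of the paper.

\begin{prop}\label{algebra}
The space $e(\mathfrak L)$ contains $\A$.
\end{prop}

\begin{proof}
Since $e(\V_a)=\bY\int a$, it contains $\mathscr Y$. Let $V=e(\mathcal U)$ and $W=e(\W)$ with $\mathcal U,\W\in\mathfrak L$. We have to show that $\nabla_VW\in e(\mathfrak L)$. By \eqref{rescale} we may assume that the profiles of $\W$ are supported in $(1/2,1)$.

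For a curve $c$, let $H(c)\in\R^n$ be the vector obtained by parallel transport of $W(c(1))$ along $c$ back to $c(0)$. Linearizing the equation of parallel transport at a constant curve gives
\[
DH(q)\xi=DW(q)\xi(1)+\Gamma(q)(\xi(1),W(q))\qquad\text{if }\xi(0)=0 .
\]
Thus the derivative of $H$ along $\mathcal U$ satisfies $(\mathcal UH)(q)=\nabla_VW(q)$. As a differential operator, $\mathcal U$ is a linear combination of products $\V_{b^1}\cdots\V_{b^p}$. It is therefore enough to prove that
\begin{equation}\label{claim}
q\mapsto(\V_{b^1}\cdots\V_{b^p}H)(q)\quad\text{belongs to }e(\mathfrak L)
\end{equation}
for all profiles $b^1,\dots,b^p$.

Choose smooth scalar functions $\alpha_1,\dots,\alpha_p$ of integral one, supported in successive disjoint subintervals of $(0,1/2)$. For small $\lambda\in\R^p$ consider on $[0,1]^2$ the problem
\begin{equation}\label{square}
\phi_{sv}+\Gamma(\phi)(\phi_s,\phi_v)=\sum_j\lambda_j\alpha_j(v)\bY(\phi)b^j(s),\qquad\phi(0,\cdot)=\phi(\cdot,0)=q .
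\end{equation}
We read it in two ways.

\emph{With $s$ as time.} The solution is $\phi(s,\cdot)=\Phi_s(q)$, where $\Phi_s$ is the flow of
\[
\X_s=\sum_{j,i}\lambda_j\,b^j_i(s)\,\V_{\alpha_j\mathbf e_i}
\]
and $(\mathbf e_i)$ is the standard basis of $\R^k$.

\emph{With $v$ as time.} Since $\Gamma$ is symmetric, the curves $\phi(\cdot,v)$ follow the field $\sum_j\lambda_j\alpha_j(v)\V_{b^j}$. So for $v\geq1/2$ they all equal
\[
\kappa=\exp(\lambda_p\V_{b^p})\circ\dots\circ\exp(\lambda_1\V_{b^1})(q).
\]
It follows that
\begin{equation}\label{words}
\partial_{\lambda_1}\cdots\partial_{\lambda_p}H(\kappa)\big|_{\lambda=0}=(\V_{b^1}\cdots\V_{b^p}H)(q).
\end{equation}

The two readings are linked by the identity
\begin{equation}\label{key}
H(\kappa)=(\Phi_1^*\W)(q)(1).
\end{equation}
To prove it, put $\xi(s,\cdot)=D\Phi_s(q)\,(\Phi_1^*\W)(q)$, so that $\xi(1,\cdot)=\W(\phi(1,\cdot))$. The curve $\phi(1,\cdot)$ equals $\kappa(1)$ on $[1/2,1]$. By Lemma~\ref{ode}, $\xi(1,v)=0$ for $v\leq1/2$ and $\xi(1,1)=W(\kappa(1))$.

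The restriction of $\X_s(c)$ to $[0,1/2]$ depends only on the restriction of $c$. Hence $\xi(s,v)=0$ for $v\leq1/2$ and all $s$. For $v\geq1/2$ we have $\phi_v=0$, and the linearization of \eqref{square} is
\[
\xi_{sv}+\Gamma(\kappa)(\kappa_s,\xi_v)=0 .
\]
Integrating over $v\in[1/2,1]$, we find that $\xi(\cdot,1)$ is parallel along $\kappa$. Thus $\xi(0,1)=H(\kappa)$, which is \eqref{key}.

Finally, iterate \eqref{chron}. As $\X_s$ is linear in $\lambda$, the derivative $\partial_{\lambda_1}\cdots\partial_{\lambda_p}\Phi_1^*\W|_{\lambda=0}$ is a finite linear combination of iterated brackets of the $\V_{\alpha_j\mathbf e_i}$ with $\W$. Its coefficients are iterated integrals of the $b^j_i$, which do not depend on $q$. So it belongs to $\mathfrak L$, and \eqref{claim} follows from \eqref{words} and \eqref{key}.
\end{proof}

\subsection{Approximate controllability}

We return to general $J$, $\T$ and $B$.

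\begin{prop}\label{chow}
Assume \eqref{rank}. Let $\beta\colon\T\to(v_0,\infty)$ be continuous and put $D=\{(v,y)\in J\times\T\mid v\geq\beta(y)\}$. Let $c^0,c^1$ be smooth and equal outside $D$, and suppose that the maps $c^\lambda=c^0+\lambda(c^1-c^0)$, $0\leq\lambda\leq1$, take values in $Q$.

For all $m\geq1$ and $\eps>0$ there is a smooth $a(\sigma,v,y)$, supported in $(0,1)\times D$, such that the solution of
\[
\psi_\sigma=\V_{a(\sigma)}(\psi),\qquad\psi(0)=c^0,
\]
exists on $[0,1]$, stays within $\eps$ of the segment $\{c^\lambda\}$ in $E_m$, and satisfies $\|\psi(1)-c^1\|_m<\eps$.
\end{prop}

\begin{proof}
By Proposition~\ref{algebra} and compactness, there are iterated brackets $\W_1,\dots,\W_N\in\mathfrak L$ such that the fields $W_i=e(\W_i)$ span $\R^n$ at every point $c^\lambda(v,y)$. For $r\in J$ and $0<\eta\leq1$, let $\W_i^{r,\eta}$ be the same bracket formed on $J\times\T$, with the given $B$ and with the profiles \eqref{rescale} restricted to $J$. For a smooth $f\colon J\times\T\to\R^N$ supported in $D$, set
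\[
\mathcal K^\eta_f(c)=\sum_{i=1}^N\int_Jf_i(r,y)\,\W_i^{r,\eta}(c)\,dr .
\]
Let $\mathcal N$ be a small convex neighbourhood of the segment in $E_m$, whose elements take values in a fixed compact subset of $Q$.

\emph{Step 1. On $\mathcal N$, the field $\mathcal K_f^\eta$ and its differential are bounded independently of $\eta$.} Let $z(v,r,y)$ solve the system \eqref{zeq} for $\W_i^{r,\eta}$, and put $\mathsf D=\partial_v+\partial_r$. The rescaled profiles satisfy
\[
\mathsf Da^j_{r,\eta}=0,\qquad\int|a^j_{r,\eta}(v)|\,dv\leq C,\qquad\int|a^j_{r,\eta}(v)|\,dr\leq C .
\]
Apply $\mathsf D^l\partial_y^\alpha$ to \eqref{zeq}, for $l\leq m-1$ and $|\alpha|\leq m$. No derivative falls on the profiles. Block after block we obtain affine equations in $v$, with zero initial data and with coefficients bounded in $L^1(dv)$. By Gronwall's lemma the $\mathsf D^l\partial_y^\alpha z$ are bounded, and the equations then give
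\[
|\mathsf D^l\partial_y^\alpha z_v|\leq C\Big(1+\sum_j|a^j_{r,\eta}(v)|\Big).
\]
The same argument bounds the derivatives of these quantities with respect to $c\in E_m$. Now $f$ vanishes near $r=v_0$ and $z$ vanishes near $r=v_1$, so
\[
\partial_v^{l+1}\partial_y^\alpha\int_Jf_iz\,dr=\int_J\mathsf D^l\partial_y^\alpha(f_iz_v)\,dr .
\]
This proves the claim, with bounds that depend on finitely many derivatives of $f$.

\emph{Step 2. The limit $\eta\to0$ is a Volterra operator.} Let $c$ be smooth. In the variable $\theta=(v-r)/\eta\in[0,1]$, the terms $A$ and $A_0$ of \eqref{zeq} carry a factor $\eta$. Hence $z(r+\eta,r,y)\to Z(c(r,y))$, where $Z(q)$ is the value at $\theta=1$ of the solution of $z_\theta=\sum_jS_j(q,z)a^j$, $z(0)=0$. Note that $PZ=W_i$.

For $v>r$, it follows that $z$ converges to the solution of $z_v=A(c,z)c_v+A_0$ with value $Z(c(r,y))$ at $v=r$. By dominated convergence,
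\begin{equation}\label{volterra}
\mathcal K_f^\eta(c^\lambda)(v,y)\longrightarrow\int_{v_0}^vK^\lambda(v,r,y)f(r,y)\,dr .
\end{equation}
The $n\times N$ matrix $K^\lambda$ is smooth in $(\lambda,v,r,y)$, and the columns of $K^\lambda(v,v,y)$ are the vectors $W_i(c^\lambda(v,y))$. By Step~1 with $m+1$ in place of $m$, and the Arzel\`a--Ascoli theorem, the convergence holds in $E_m$.

The matrix $K^\lambda(v,v,y)$ has rank $n$, so it has a smooth right inverse $\mathsf R^\lambda(v,y)$. The Volterra equation of the second kind
\[
g(v,y)+\int_{v_0}^v\partial_vK^\lambda(v,r,y)\,\mathsf R^\lambda(r,y)\,g(r,y)\,dr=\partial_v(c^1-c^0)(v,y)
\]
has a unique solution $g^\lambda$. It is smooth in $(\lambda,v,y)$ and vanishes for $v\leq\beta(y)$. For $f^\lambda=\mathsf R^\lambda g^\lambda$, the right-hand side of \eqref{volterra} equals $c^1-c^0=\partial_\lambda c^\lambda$.

\emph{Step 3. Reduction to finitely many brackets.} By Steps 1 and 2,
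\[
\int_0^1\big\|\mathcal K^\eta_{f^\lambda}(c^\lambda)-\partial_\lambda c^\lambda\big\|_m\,d\lambda\longrightarrow0 .
\]
The Lipschitz constants do not depend on $\eta$. So, by Gronwall's lemma, the solution of $\partial_\lambda c=\mathcal K_{f^\lambda}^\eta(c)$ starting at $c^0$ converges to $c^\lambda$ in $E_m$, uniformly in $\lambda$.

Fix a small $\eta$. The integrand defining $\mathcal K^\eta_{f^\lambda}(c)$ is then a Lipschitz function of $(\lambda,r)$ with values in $E_m$, uniformly for $c\in\mathcal N$. Replacing it by a step function of $(\lambda,r)$ changes the solution as little as we wish. We obtain a concatenation of integral curves of finite sums of fields $f_i^\lambda(r,y)\W_i^{r,\eta}$, with $\lambda$ and $r$ frozen.

Each of these fields is a bracket of fields $\V_a$ with $a$ supported in $D$. To see this, take $\theta_0>0$ such that the original profiles vanish on $[0,\theta_0]$. Choose a smooth $\chi(y)$ equal to $1$ on $\{\beta\leq r\}$ and supported in $\{\beta<r+\eta\theta_0\}$. Brackets are computed separately for each $y$. So it suffices to multiply one profile of $\W_i^{r,\eta}$ by $f_i^\lambda(r,y)$ and the others by $\chi(y)$.

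Lemma~\ref{trotter} now gives a concatenation of integral curves of such fields $\V_a$ with the required accuracy. Reparametrize its arcs by bump functions with successive disjoint supports in $(0,1)$. This yields a smooth $a$.
\end{proof}

\section{Construction of the tracking control laws}\label{S5}

The solution is built by sweeping space-time with null hypersurfaces. Layers of free evolution alternate with much thinner controlled layers, across which Proposition~\ref{chow} brings the solution back near the target.

\subsection{Local setting}

Around each point of $M$ there are Gaussian coordinates $(x_1,y)$, in which $h=dx_1^2+\sum h_{ij}(x_1,y)\,dy_i\,dy_j$. Fix $\rho>0$ such that $5\rho$ is less than the injectivity radius and every closed ball of radius $5\rho$ lies in such a chart. Fix $x_0\in M$ and write $\Ball_r$ for the open ball of radius $r$ around $x_0$. We call $\Box\gamma-Y(t,x,\gamma,d\gamma)$ the \emph{residual} of $\gamma$.

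\begin{prop}\label{local}
Assume \eqref{rank} and let $0<t_0<T\leq\rho$. Let $\gamma\colon[0,T]\times M\to Q$ be smooth, with residual supported in $[t_0,T]\times\Ball_\rho$. For every $\eps>0$ there is a smooth solution $(\phi,u)$ of \eqref{system} on $[0,T]\times M$ such that $|\phi-\gamma|<\eps$, and such that $\phi=\gamma$ and $u=0$ for $t\leq t_0$.
\end{prop}

We first set up the geometry. Regard $\Ball_{5\rho}$ as a subset of $\R\times\T$, for a large torus $\T$, and extend $h_{ij}$ so that it is Euclidean outside a compact set. Extend $\gamma$ and $Y$ smoothly from $[0,T]\times\overline{\Ball}_{4\rho}$ to $\R\times(\R\times\T)$, keeping $\gamma$ in $Q$. We may add to $Y$ a function of $(t,x)$ that vanishes on $[0,T]\times\overline{\Ball}_{4\rho}$. In this way we arrange that the residual of $\gamma$ is supported in $[t_0,\infty)\times\Ball_\rho$, and hence in
\[
\Omega=\{(t,x)\mid t\geq t_0+\tfrac12\,\mathrm{dist}(x,\Ball_\rho)\}.
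\]
The function $t-\frac12\mathrm{dist}(x,\Ball_\rho)$ increases strictly along future causal curves. So the causal past of a point outside $\Omega$ does not meet $\Omega$. Moreover $\Omega\cap\{t\leq T\}\subset[t_0,T]\times\Ball_{3\rho}$.

Introduce null coordinates by $t=s+v$ and $x_1=v-s$. Equation \eqref{system} becomes
\begin{equation}\label{null}
\phi_{sv}+\Gamma(\phi)(\phi_v,\phi_s)-B(s,v,y,\phi)\phi_s=\sum h^{ij}\phi_{y_iy_j}+F(s,v,y,\phi,\phi_v,\phi_y)+\bY(\phi)u,
\end{equation}
where $F$ is a polynomial of degree at most two in $\phi_y$. Choose a box $[s_0,s_1]\times J\times\T$ that contains $[0,T]\times\overline{\Ball}_{4\rho}$, with $s_1+v_0\leq-3$. We only use values $s\leq s_1+2$, and for these the region $v\leq v_0+1$ lies outside $\Omega$.

The slice of $\Omega$ at $s$ has the form $D_s=\{v\geq\beta_s(y)\}$ with $\beta_s$ continuous, and it grows with $s$. A \emph{state at $s$} is a smooth map $c\colon J\times\T\to Q$ equal to $\gamma(s)=\gamma(s,\cdot,\cdot)$ outside $D_s$.

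\subsection{Thin null layers}

The scaling in the next lemma is akin to Penrose's plane wave limit \cite{Penrose}. The reduction to a Cauchy problem follows Rendall \cite{Rendall}.

\begin{lemma}\label{layer}
Let $c$ be a state at $\bar s$ and let $a(\sigma,v,y)$ be smooth and supported in $(0,1)\times D_{\bar s}$. Form the fields $\V_a$ with $B(\bar s,\cdot)$, and suppose that $\psi_\sigma=\V_{a(\sigma)}(\psi)$, $\psi(0)=c$, has a solution on $[0,1]$. Let $s_l\to\bar s$ and $\delta_l\to0^+$, and let $c_l$ be states at $s_l$ converging to $c$ in $C^\infty$. Assume that $a=0$ or that $s_l=\bar s$ for all $l$.

Then, for large $l$, equation \eqref{null} with $u=\delta_l^{-1}a((s-s_l)/\delta_l,v,y)$ has a smooth solution $\phi_l$ on $[s_l,s_l+\delta_l]\times J\times\T$ such that $\phi_l(s_l)=c_l$ and $\phi_l=\gamma$ outside $\Omega$. Moreover $\phi_l(s_l+\delta_l\sigma,v,y)\to\psi(\sigma,v,y)$ in $C^\infty$.
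\end{lemma}

\begin{proof}
With $s=s_l+\delta_l\sigma$, the equation reads
\begin{equation}\label{scaled}
\phi_{\sigma v}+\Gamma(\phi)(\phi_v,\phi_\sigma)-B\phi_\sigma=\delta_l\sum h^{ij}\phi_{y_iy_j}+\delta_lF+\bY(\phi)a .
\end{equation}
Its limit as $l\to\infty$ is the equation satisfied by $\psi$.

\emph{An approximate solution.} The maps
\[
\psi_l=\psi+(c_l-c)+\gamma(s_l+\delta_l\sigma)-\gamma(s_l)
\]
converge to $\psi$ in $C^\infty$ and equal $c_l$ at $\sigma=0$. For $v\leq v_0+1$ they coincide with $\gamma(s_l+\delta_l\sigma)$, so they solve \eqref{scaled} there.

Differentiate \eqref{scaled} $j-1$ times in $\sigma$ and set $\sigma=0$. The result is a \emph{linear} ordinary differential equation in $v$ for $\partial_\sigma^j\phi$, whose coefficients involve only $\sigma$-derivatives of lower order and their derivatives in $(v,y)$. Thus $c_l$ and the values of $\gamma$ near $v=v_0$ determine a unique formal Taylor series in $\sigma$ that solves \eqref{scaled}.

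The coefficients of this series converge in $C^\infty$ to those of $\psi$. Their differences from those of $\psi_l$ therefore tend to zero, and they vanish for $v\leq v_0+1$. By Borel's theorem, taking the Taylor series at $\sigma=0$ is a surjection between Fr\'echet spaces. It is therefore open, and the differences are the Taylor series of functions that tend to zero in $C^\infty$. Multiply these functions by a cut-off equal to $0$ for $v\leq v_0+\frac12$ and to $1$ for $v\geq v_0+1$, and add them to $\psi_l$. After this correction, the error $r_l$ of $\psi_l$ in \eqref{scaled} tends to zero in $C^\infty$, is flat at $\sigma=0$, and vanishes for $v\leq v_0+\frac12$.

\emph{An exact solution.} We look for $\phi=\psi_l+\xi$. Put $U=(\xi,p,p',w)$ with $p=\xi_\sigma$, $p'=\xi_v$ and $w=\sqrt{\delta_l}\,\xi_y$. Then \eqref{scaled} takes the form
\begin{equation}\label{xi}
\xi_{\sigma v}-\delta_l\sum h^{ij}\xi_{y_iy_j}=G_l(\sigma,v,y,U)-r_l,\qquad G_l(\cdot,0)=0 .
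\end{equation}
Since $F$ has degree at most two in $\phi_y$, the $G_l$ are bounded in $C^\infty$ on a fixed neighbourhood of $U=0$.

Extend $r_l$ by zero to $\sigma<0$ and to $v<v_0$. Using a continuous linear extension operator \cite{Seeley} and cut-offs, extend $r_l$ and $G_l$ to all $(\sigma,v)\in\R^2$, with compact support in $(\sigma,v)$. We solve \eqref{xi} with $\sigma+v$ as time and with zero Cauchy data at time $v_0$. Denoting its right-hand side by $g$, we have
\begin{gather*}
(\partial_\sigma+\partial_v)\xi=p+p',\qquad
\sum_jh^{ij}\big((\partial_\sigma+\partial_v)w_j-\sqrt{\delta_l}\,\partial_{y_j}(p+p')\big)=0,\\
p_v-\sqrt{\delta_l}\sum h^{ij}\partial_{y_i}w_j=g,\qquad
p'_\sigma-\sqrt{\delta_l}\sum h^{ij}\partial_{y_i}w_j=g .
\end{gather*}
This is a semilinear symmetric hyperbolic system. Its coefficients are bounded in $C^\infty$, and the coefficient of the time derivative is positive definite, uniformly in $l$. So the $H^m$ energy estimates hold with constants independent of $l$. As $r_l\to0$, for large $l$ the solution exists up to time $1+v_1$, and $U\to0$ in $C^\infty$. By finite speed of propagation, $\xi=0$ for $\sigma\leq0$ and for $v\leq v_0+\frac12$.

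\emph{Support.} The control is supported in $\Omega$. Outside $\Omega$, the maps $\phi_l$ and $\gamma$ thus solve the same equation, with the same data on the null faces $s=s_l$ and $v=v_0$. The causal past of a point outside $\Omega$ avoids $\Omega$ and leaves the layer only through these faces. The energy inequality gives $\phi_l=\gamma$ at such a point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{local}]
We may take $\eps$ so small that the closed $\eps$-neighbourhood of $\gamma([s_0,s_1+2]\times J\times\T)$ lies in $Q$. Call a smooth solution of \eqref{null} on a layer \emph{good} if $|\phi-\gamma|<\eps$, if $\phi=\gamma$ and $u=0$ outside $\Omega$, and if $u$ vanishes near the initial and final slices.

\emph{Free layers.} There is $m\geq1$ with the following property. If $s\in[s_0,s_1]$ and $c$ is a state at $s$ with
\begin{equation}\label{close}
\|c-\gamma(s)\|_m<1/m,
\end{equation}
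then a good solution with $u=0$ starts from $c$ and is defined on $[s,s+1/m]$. Otherwise we could choose a counterexample for each $m$. Along a subsequence, their initial slices converge to some $\bar s$ and their states converge to $\gamma(\bar s)$ in $C^\infty$. This contradicts Lemma~\ref{layer} with $a=0$ and $\psi\equiv\gamma(\bar s)$.

\emph{Controlled layers.} At the end $s'=s+1/m$ of a free layer we have a state $c'$ with $\sup|c'-\gamma(s')|<\eps$. Apply Proposition~\ref{chow} with $c^0=c'$, $c^1=\gamma(s')$, $D=D_{s'}$ and a small enough tolerance. We get $a$ and $\psi$ such that
\[
\sup|\psi-\gamma(s')|<\eps,\qquad\|\psi(1)-\gamma(s')\|_m<1/m .
\]
For small $\delta\leq1$, Lemma~\ref{layer} then gives a good solution on $[s',s'+\delta]$ that starts from $c'$. Its final state satisfies \eqref{close} at $s'+\delta$.

Start from $\gamma(s_0)$ and alternate the two kinds of layers. Each cycle advances $s$ by at least $1/m$, so finitely many cycles cover $[s_0,s_1]$. The pieces join smoothly: $u$ vanishes near the junctions, and we saw in the proof of Lemma~\ref{layer} that the state on a slice determines all $s$-derivatives there.

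Finally, restrict $(\phi,u)$ to $[0,T]\times\Ball_{4\rho}$. It equals $(\gamma,0)$ outside $[t_0,T]\times\Ball_{3\rho}$, so it extends by $(\gamma,0)$ to $[0,T]\times M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
By Lemma~\ref{reduction}, $Q$ is open in $\R^n$. Suppose first that $T\leq\rho$. The uncontrolled solution with data $(\phi_0,\phi_1)$ exists on some interval $[0,2t_0]$. For small $t_0$, interpolate on $[t_0,2t_0]$ between it and a smooth approximation of $\gamma$. We may thus assume that $\gamma$ is smooth, has the prescribed initial data, and has a residual $R(t,x)$ that vanishes for $t\leq t_0$.

By a partition of unity, $R=R_1+\dots+R_N$, where each $R_j$ is supported over a ball of radius $\rho$. Starting from $\gamma^0=\gamma$, we construct maps $\gamma^j$ with the same initial data such that $|\gamma^j-\gamma^{j-1}|<\eps/N$ and
\[
\Box\gamma^j=Y(t,x,\gamma^j,d\gamma^j)+\bY(\gamma^j)\sum_{i\leq j}u^i+\sum_{i>j}R_i .
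\]
Indeed, the residual of $\gamma^{j-1}$ with respect to the external force $Y+\bY\sum_{i<j}u^i+\sum_{i>j}R_i$ is $R_j$. So Proposition~\ref{local} provides $\gamma^j$ and $u^j$. The last map $\gamma^N$ is the required solution, and its control vanishes near $t=0$.

For general $T$, divide $[0,T]$ into intervals of length at most $\rho$, a number that depends only on $M$. At the beginning $T'$ of each interval, extend the control already built smoothly in time and include it in the external force. Apply the first case to the state reached at $T'$ and to the target $\gamma+\phi(T',\cdot)-\gamma(T',\cdot)$. The new control vanishes near $T'$, so the solutions join smoothly. The finitely many errors add up, and each can be made as small as we wish.
\end{proof}

\subsection{Consequences}

\begin{corol}
For every $M$, $Q$, $\nabla$ and $Y$ as above, the system with a single control vector field $Y_1$ is trackable for all $Y_1$ in a residual subset of the nowhere vanishing vector fields on $Q$.
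\end{corol}

\begin{proof}
In a chart, $(\nabla_{Y_1})^jY_1$ equals $D^jY_1(Y_1,\dots,Y_1)$ plus terms with derivatives of lower order. So the map that sends a jet with $Y_1\neq0$ to the $n\times2n$ matrix $((\nabla_{Y_1})^jY_1)_{0\leq j<2n}$ is a submersion. The matrices of rank less than $n$ form a finite union of submanifolds of codimension at least $n+1$. By Thom's transversality theorem a generic $Y_1$ avoids them at every point, and then \eqref{rank} holds.
\end{proof}

Next consider a ring of $N$ copies of a finite-dimensional system, joined by springs. With a smooth external force $Y$ affine in the velocity, its equations are
\begin{equation}\label{ring}
\nabla_{\dot q_i}\dot q_i=N^2\big(\exp_{q_i}^{-1}q_{i+1}+\exp_{q_i}^{-1}q_{i-1}\big)+Y(t,\dot q_i)+\bY(q_i)u_i,\qquad i\in\mathbb Z/N\mathbb Z .
\end{equation}

\begin{corol}\label{corring}
Assume \eqref{rank}. Let $\gamma\colon[0,T]\to Q$ be continuous, $w\in T_{\gamma(0)}Q$ and $\eps>0$. For all sufficiently large $N$ there are smooth controls such that the solution of \eqref{ring} with $\dot q_i(0)=w$ satisfies $\mathrm d(q_i(t),\gamma(t))<\eps$ for all $i$ and $t$.
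\end{corol}

\begin{proof}
Theorem~\ref{main} with $M=\R/\mathbb Z$ gives a solution $(\phi,u)$ with initial velocity $w$ that stays within $\eps/2$ of $\gamma$. Take $u_i(t)=u(t,i/N)$. Embed $Q$ in a Euclidean space and put $e_i=q_i-\phi(\cdot,i/N)$.

Near the diagonal, $\exp_q^{-1}q'-(q'-q)$ is a quadratic form in $q'-q$ with coefficients smooth in $(q,q')$. The curves $\phi(\cdot,i/N)$ solve \eqref{ring} up to $O(N^{-2})$. Put $\mu_i=|e_i|+|\dot e_i|+N|e_{i+1}-e_i|$. As long as all the $\mu_i$ are small,
\[
\ddot e_i=N^2(e_{i+1}-2e_i+e_{i-1})+O(\mu_i+\mu_{i-1}+N^{-2}).
\]
Multiply by $\dot e_i$ and sum over $i$. Gronwall's lemma gives $\sum_i\mu_i^2=O(N^{-3})$. For large $N$ the $\mu_i$ therefore stay small on $[0,T]$, and they tend to zero.
\end{proof}

\subsection{Examples}

\subsubsection{Hovercraft}

Consider a planar body with one reversible thruster fixed to it. Here $Q=S^1\times\R^2$ is flat, with coordinates $(\theta,r_1,r_2)$. We take $Y=0$ and
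\[
Y_1=b\,\partial_\theta+\cos\theta\,\partial_{r_1}+\sin\theta\,\partial_{r_2},
\]
where $b$ is proportional to the lever arm. If $b\neq0$, the fields $Y_1$,
\[
\nabla_{Y_1}Y_1=b(-\sin\theta\,\partial_{r_1}+\cos\theta\,\partial_{r_2}),\qquad
\nabla_{Y_1}\nabla_{Y_1}Y_1=-b^2(\cos\theta\,\partial_{r_1}+\sin\theta\,\partial_{r_2})
\]
span $TQ$. If $b=0$, then $\A$ has rank one. So a string or a membrane made of such bodies is trackable exactly when $b\neq0$, and Corollary~\ref{corring} then applies.

A single body with $b\neq0$ is not trackable. Along all its trajectories $\frac{d^2}{dt^2}(br_2+\cos\theta)=-\dot\theta^2\cos\theta$, so $br_2+\cos\theta$ is concave in time while $|\theta|<\pi/2$.

\subsubsection{Submarine}

For the ellipsoidal submarine of \cite{CS,BS1,BS2}, $Q=SE(3)$ carries a left-invariant metric with diagonal inertia matrix. The fields $Y_1,Y_2$ are rotations about two axes of the body, and $Y_3$ is the translation along the third. By the computations in \cite[Section 4.4]{BS2}, $\langle Y_1:Y_3\rangle$ and $\langle Y_2:Y_3\rangle$ give the two missing translations, and $[Y_1,Y_2]$ gives the missing rotation. The distributed system is thus trackable for every such inertia.

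If the body is symmetric about its third axis, rotation about that axis is a Killing field orthogonal to the controls. The corresponding momentum, integrated over $M$, is conserved. So the rank condition yields tracking even in cases where the full state cannot be controlled.

\section{Tracking without controls}\label{S6}

The necessity in Theorem~\ref{main} relies on the initial data being prescribed. If they are free, incoming waves can play the part of the controls. We prove this for spheres, in one space dimension. A characteristic rectangle of $\R^{1+1}$ is identified with $[0,1]^2$ by rescaling the null coordinates.

\begin{thm}\label{sphere}
Let $n\geq2$. Every continuous map $\gamma\colon[0,1]^2\to S^n$ is a uniform limit of smooth solutions of the wave map equation $\nabla_s\phi_v=0$.
\end{thm}

For a free wave map, $|\phi_v|$ does not depend on $s$, so we work with curves of unit speed. The brackets will be computed through the zero curvature representation \cite{Pohlmeyer,TU}.

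Let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$ and put $E_{ij}=e_ie_j^\top-e_je_i^\top$. Give $\mathfrak g=\mathfrak{so}(n+1)$ an invariant scalar product. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p=\mathrm{span}\{E_{j0}\}$ and $\mathfrak k$ annihilates $e_0$. Set
\[
X=E_{10},\qquad\mathfrak n=[X,\mathfrak p]=\mathrm{span}\{E_{j1}\mid j\geq2\}\subset\mathfrak k .
\]
For $L>0$ consider the Hilbert manifold $\mathcal M=SO(n+1)\times L^2([0,L],\mathfrak n)$. A point $(g,\kappa)$ determines a frame by $F_v=F(X+\kappa)$, $F(0)=g$, and a curve $Fe_0$ of unit speed. This defines a continuous map from $\mathcal M$ to $C^0([0,L],S^n)$. Every smooth curve of unit speed arises in this way, from a frame that is parallel in its normal bundle.

Let $\mathfrak P$ be the Lie algebra of polynomials $P(\lambda)=\sum_{j\geq1}P_j\lambda^j$ with $P_j\in\mathfrak p$ for odd $j$ and $P_j\in\mathfrak k$ for even $j$. Since $n\geq2$, we have $[\mathfrak p,\mathfrak p]=\mathfrak k$ and $[\mathfrak p,\mathfrak k]=\mathfrak p$. So $\lambda\mathfrak p$ generates $\mathfrak P$.

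Put $\mathcal D=\partial_v+\ad(\lambda^{-1}X+\kappa)$. For $P\in\mathfrak P$ there is a unique $V=\sum_{j\geq1}V_j(v)\lambda^j$, with values in $\mathfrak P$, such that $V|_{v=0}=P$ and $\mathcal DV$ does not depend on $\lambda$. It is found by solving $\partial_vV_j=[V_j,\kappa]+[V_{j+1},X]$ downwards in $j$. Define a smooth vector field on $\mathcal M$ by
\[
\X_P(g,\kappa)=(gP(1),\mathcal DV)=(gP(1),[X,V_1]).
\]

Along an integral curve of $\X_P$ we have $F_s=FV|_{\lambda=1}$, because $F^{-1}F_s$ and $V|_{\lambda=1}$ solve the same equation in $v$ with the same initial value. Let $P\in\lambda\mathfrak p$. Then $\phi=Fe_0$ satisfies $\phi_{vs}=FV_1e_1\in\R\phi$, so \emph{$\phi$ is a wave map}. It is smooth if the initial $\kappa$ is smooth, since $V_1$ has one more derivative than $\kappa$.

\begin{lemma}\label{dense}
The map $P\mapsto\X_P$ is a homomorphism of Lie algebras. At every point of $\mathcal M$ the vectors $\X_P$, $P\in\mathfrak P$, are dense in the tangent space.
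\end{lemma}

\begin{proof}
Let $V,V'$ correspond to $P,P'$. The second component of $[\X_P,\X_{P'}]$ is
\[
\X_P(\mathcal DV')-\X_{P'}(\mathcal DV)=\mathcal DV'',\qquad V''=\X_PV'-\X_{P'}V+[V,V'] .
\]
It does not depend on $\lambda$, and $V''|_{v=0}=[P,P']$. So $V''$ corresponds to $[P,P']$. The first components are left-invariant fields on $SO(n+1)$, and the first claim follows.

Now suppose that $(\nu,\mu_0)\in\mathfrak g\times L^2([0,L],\mathfrak n)$ is orthogonal to all the $\X_P(g,\kappa)$. With $\mu=[X,\mu_0]$, this means that
\[
\langle\nu,P(1)\rangle=\int_0^L\langle\mu,V_1\rangle\,dv\qquad\text{for all }P\in\mathfrak P .
\]
Let $G(v,z)$ solve $G_v=G(zX+\kappa)$, $G(0,z)=\mathrm{Id}$, and consider the entire function
\[
\Theta(z)=\int_0^L\Ad G(v,z)\,\mu(v)\,dv=\sum_{j\geq0}\Theta_jz^j .
\]
Here $\Theta_j\in\mathfrak p$ for even $j$ and $\Theta_j\in\mathfrak k$ for odd $j$.

The Laurent series $\Ad G(v,1/\lambda)^{-1}P(\lambda)$ is annihilated by $\mathcal D$, so its part of positive degree is $V$. Hence
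\[
\sum_{j\geq1}\langle\nu,P_j\rangle=\sum_{j\geq1}\langle\Theta_{j-1},P_j\rangle\qquad\text{for all }P\in\mathfrak P .
\]
The coefficients $\Theta_j$ are thus alternately the $\mathfrak p$-part and the $\mathfrak k$-part of $\nu$. They tend to zero, so $\nu=0$ and $\Theta\equiv0$.

To conclude we use a transformation kernel, as in inverse spectral theory \cite{Marchenko}. The operator $\ad X$ has eigenvalues $i\alpha$, $\alpha\in\{-1,0,1\}$, with orthogonal projections $\Pi_\alpha$. Since $\Pi_0\mathfrak n=0$, we have $\Pi_\alpha(\ad\kappa)\Pi_{\alpha'}=0$ unless $|\alpha-\alpha'|=1$.

Expand $\Ad G$ in powers of $\kappa$. The term of order $j\geq1$ is a sum of at most $3\cdot2^j$ integrals
\[
\int_{0<w_1<\dots<w_j<v}e^{izr}\,\Pi_{\alpha_0}\ad\kappa(w_1)\Pi_{\alpha_1}\cdots\ad\kappa(w_j)\Pi_{\alpha_j}\,dw,\qquad r=\sum_{l=0}^j\alpha_l(w_{l+1}-w_l),
\]
where $w_0=0$ and $w_{j+1}=v$. Here $|r|\leq v$ and $\partial r/\partial w_j=\pm1$. Take $r$ as a variable in place of $w_j$. By Minkowski's inequality, each integral is the Fourier transform of a function of $r$ whose $L^2$ norm is at most $\|\ad\kappa\|_{L^2}\|\ad\kappa\|_{L^1}^{j-1}/(j-1)!$. Summing over $j$,
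\[
\Ad G(v,z)=e^{zv\ad X}+\int_{-v}^vK(v,r)e^{izr}\,dr,\qquad\sup_v\|K(v,\cdot)\|_{L^2}<\infty .
\]

As $\Pi_0\mu=0$ and $\Theta\equiv0$, uniqueness for the Fourier transform gives
\[
\Pi_1\mu(r)+\int_r^LK(v,r)\mu(v)\,dv=0\qquad\text{for almost every }r\in(0,L).
\]
Since $\mu$ is real, $|\mu|^2=2|\Pi_1\mu|^2$. So $|\mu(r)|^2\leq\omega(r)\int_r^L|\mu|^2$ with $\omega\in L^1$, and Gronwall's lemma gives $\mu=0$. Finally, $\ad X$ is injective on $\mathfrak n$, so $\mu_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sphere}]
We start with a known argument for Chow's theorem in infinite dimensions; compare \cite{DS,Ledyaev}. Let $O\subset\mathcal M$ be open and connected. Fix a point of $O$, and let $\mathcal C$ be the closure in $O$ of the set that can be reached from it, inside $O$, along the fields $\X_P$ with $P\in\lambda\mathfrak p$. By Lemmas~\ref{trotter} and~\ref{dense}, $\mathcal C$ is locally invariant under the flows of all the $\X_P$, $P\in\mathfrak P$.

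Suppose that $\mathcal C\neq O$, and work in a chart around a boundary point of $\mathcal C$ in $O$. In a Hilbert space, the points that have a nearest point in a given nonempty closed set are dense \cite{Stechkin}. So there are $\zeta\notin\mathcal C$ and $\zeta'\in\mathcal C$ such that the distance to $\zeta$ has a local minimum on $\mathcal C$ at $\zeta'$. By invariance, $\zeta-\zeta'$ is orthogonal to every $\X_P(\zeta')$. This contradicts Lemma~\ref{dense}. Hence $\mathcal C=O$.

Next we approximate $\gamma$ by a path in $\mathcal M$. We may assume that $\gamma$ is smooth and defined on $[0,1]\times[0,2]$. Choose orthonormal tangent fields $f_1,f_2$ along $\gamma$ and put
\[
\widetilde\gamma=\cos(1/L)\,\gamma+\sin(1/L)\big(\cos(L^2v)f_1+\sin(L^2v)f_2\big).
\]
Then $|\widetilde\gamma-\gamma|=O(1/L)$ and $|\widetilde\gamma_v|=L+O(1)$. For large $L$, let $c_s\colon[0,L]\to S^n$ be the initial arc of $\widetilde\gamma(s,\cdot)$, parametrized by arc length. It satisfies $c_s(Lv)=\gamma(s,v)+O(1/L)$ on $[0,1]^2$. Choosing the initial frames continuously, we lift $s\mapsto c_s$ to a continuous path $\zeta(s)$ in $\mathcal M$, with $\zeta(0)$ smooth.

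Subdivide $[0,1]$ by points $s_j$, and choose connected open sets $O_j\supset\zeta([s_{j-1},s_j])$ whose images in $C^0([0,L],S^n)$ have diameter less than $1/L$. Start at $\zeta(0)$. By the first part, during the interval $[s_{j-1},s_j]$ we can move inside $O_j$ to a point of $O_j\cap O_{j+1}$, along the fields $\X_P$ with $P\in\lambda\mathfrak p$. On the last interval we stay at rest. After reparametrizing the arcs by bump functions, we have a smooth wave map $\phi$ with $|\phi(s,\cdot)-c_s|<1/L$. The map $\phi(s,Lv)$ is again a wave map, and it is within $O(1/L)$ of $\gamma$.
\end{proof}

\section{Conclusions}

For mechanical systems distributed over a closed manifold of positive dimension, the convex cones of \cite{BS1} can be replaced by the algebra that the control vector fields generate under covariant differentiation. Its rank condition implies trackability, and it characterizes trackability for analytic or constant rank systems without external force (Theorem~\ref{main}). For left-invariant systems on a Lie group, checking it is a finite computation in the Lie algebra. For spheres of dimension at least two, on a characteristic rectangle of $\R^{1+1}$ and with free data, no control is needed at all (Theorem~\ref{sphere}).

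Our constructions approximate the configuration only, and they give no bound on the size of the controls. The cost of tracking and the reachable final velocities remain to be determined. We also do not know whether Theorem~\ref{sphere} extends to higher space dimensions or to general curved targets.

\end{document}
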